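# A SHORT PROOF OF THE KELLEY–SACHS ESTIMATE FOR CONSTRAINED COMPACT FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelley and Sachs showed that, near a nondegenerate solution of $u=\mathcal P(\mathcal K(u))$, the uniform error is bounded by a multiple of the residual. Here $\mathcal P$ is the pointwise projection onto an interval. We prove this estimate by rescaling a sequence of counterexamples and taking a weak limit. The proof needs only a derivative of $\mathcal K$ at the solution that is bounded from some $L^p$, $p<\infty$, to $C$, strict complementarity almost everywhere, and injectivity of one linear operator. Under the first condition alone, we characterize when the estimate holds. Under the assumptions of Kelley and Sachs, we also give a direct proof that their projected Newton iteration converges locally with at least the order they state.

**Key words.** error bound, projected Newton method, constraint identification, weak compactness

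**AMS subject classifications.** 47H30, 49M15, 65J15, 65K10

## 1. Introduction

This paper is about the equation

$$
\mathcal F(u):=u-\mathcal P(\mathcal K(u))=0. \tag{1.1}
$$

The set $\Omega\subset\mathbb R^d$ is bounded and measurable, $\mathcal K$ maps $X=L^\infty(\Omega)$ into the space $C$ of bounded continuous functions on $\Omega$, and

$$
\mathcal P(v)(t)=\max\{u_{min}(t),\min\{v(t),u_{max}(t)\}\}
$$

for given $u_{min}\le u_{max}$ in $C$. Optimality conditions for parabolic control problems with bounds on the control take this form.

Kelley and Sachs [6] extended the projected Newton method of Bertsekas [1] to (1.1). Their analysis rests on a main estimate [6, Theorem 2.11]: under the assumptions recalled in § 2,

$$
\|u-u^*\|_X\le K\|\mathcal F(u)\|_X \tag{1.2}
$$

for continuous $u$ near a solution $u^*$. The difficulty is that $\mathcal P$ is in general not differentiable on $X$. The proof in [6] splits $\Omega$ into three sets, controls their measures through a chain of lemmas, and solves coupled inequalities for the three parts of the error.

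The shortest earlier route to (1.2) that we know can be assembled from the theory of semismooth Newton methods of Ulbrich [11], Hintermüller, Ito, and Kunisch [5], and Schiela [10]. One proves a remainder estimate for $\mathcal P$ as a map from $L^\infty$ to $L^p$ and applies a chain rule. One then bounds the inverses of the resulting generalized derivatives, deduces an $L^p$ estimate, and returns to $L^\infty$ by smoothing. Related remainder estimates underlie the sensitivity results in [4], [8].

Our proof uses no remainder estimate for $\mathcal P$, no generalized derivatives, no inverse operators, and no decomposition of the error. If (1.2) fails, the normalized errors have a weak limit. The equation itself makes the convergence pointwise, so $\mathcal P$ need only be differentiated as a function of one real variable. The limit solves the linearized equation and hence vanishes, and smoothing then contradicts the normalization. Beyond elementary facts, we use only weak-$*$ compactness in $L^\infty$ and dominated convergence. The argument gives no value for $K$.

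The ingredients have precedents. In finite dimensions, rescaling gives the graphical derivative criterion for estimates like (1.2), due to Rockafellar [9] and Levy [7]. Cibulka, Dontchev, and Kruger [3] give a partial extension to infinite dimensions, where injectivity alone is not sufficient [3, Example 2.7]. Weak limits of normalized sequences are standard in the theory of second order conditions [2], and pointwise limits of difference quotients are central to [10]. Our contribution is to combine these devices so that, for (1.1), injectivity does suffice.

In § 2 we prove (1.2), for all $u\in X$ near $u^*$ and under weaker hypotheses than in [6]. In § 3 we prove the convergence and identification theorems of [6] under the assumptions made there. For inexact steps we make one tacit hypothesis of [6] explicit. In § 4 we give a converse and an example. No result of [6] is used in any proof.

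## 2. The Basic Estimate

We write $\|\cdot\|$ for the norm of $X$ and of $C$, $\|\cdot\|_p$ for the $L^p$ norm, $\mu$ for Lebesgue measure, and $\chi_J$ for the characteristic function of $J$. Let $u^*\in C$ solve (1.1), and put

$$
U(t)=[u_{min}(t),u_{max}(t)],\qquad v^*=\mathcal K(u^*),\qquad \mathcal G(u)=u-\mathcal K(u).
$$

The active set is $A^*=\{t\mid u^*(t)\in\partial U(t)\}$ and the inactive set is $I^*=\Omega\setminus A^*$. We abbreviate $\chi=\chi_{I^*}$ and $L=\mathcal K'(u^*)$.

### 2.1. The assumptions

These are Assumptions 2.1–2.4 of [6], without the clauses that we do not need.

**Assumption 2.1.** *$\mathcal K$ is Fréchet differentiable on an open ball $\mathcal N\subset X$ centered at $u^*$, and $\mathcal K'$ has Lipschitz constant $\gamma_1$ there.*

**Assumption 2.2.** *There are $p\in[1,\infty)$ and $M$ such that each $\mathcal K'(u)$, $u\in\mathcal N$, extends to a map from $L^p$ to $C$ of norm at most $M$.*

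**Assumption 2.3.** *There are $\eta,M_2>0$ such that, if $u\in\mathcal N$, $\|u-u^*\|<\eta$, and $\mu(J\Delta I^*)<\eta$, then*

$$
\mathcal G_J'(u)=I-\chi_J\,\mathcal K'\big(u^*+\chi_J(u-u^*)\big)\,\chi_J
$$

*is invertible on $X$ and on $L^p$, with both inverses of norm at most $M_2$.*

**Assumption 2.4.** *There are $c_0,c_1>0$ such that*

$$
\mu\{t\in\mathbb R^d\mid \operatorname{dist}(t,\partial A^*)<\delta\}\le c_0\delta^d\quad\text{for all }\delta>0,
$$

$$
|\mathcal G(u^*)(t)|\ge c_1\operatorname{dist}(t,\partial A^*)\ \text{ on }A^*,\qquad
\operatorname{dist}(u^*(t),\partial U(t))\ge c_1\operatorname{dist}(t,A^*)\ \text{ on }I^*.
$$

### 2.2. The projection near $v^*$

The scalar projection onto $U(t)$ is nonexpansive, and it is affine away from the endpoints of $U(t)$. Thus, if we set

$$
g(t)=\operatorname{dist}(v^*(t),\partial U(t)),
$$

then

$$
\mathcal P(v^*+z)(t)-u^*(t)=\chi(t)z(t)\qquad\text{whenever } |z(t)|<g(t). \tag{2.1}
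$$

Assumption 2.4 enters only through the following observation, which corresponds to [6, Lemma 2.7].

**Lemma 2.1.** *Under Assumption 2.4, $\mu\{g\le\tau\}\le c_0(\tau/c_1)^d$ for all $\tau\ge0$. In particular, $g>0$ almost everywhere.*

*Proof.* On $A^*$ we have $g=|\mathcal G(u^*)|$. On $I^*$ we have $v^*=u^*$ and $\operatorname{dist}(t,A^*)=\operatorname{dist}(t,\partial A^*)$. So $g(t)\ge c_1\operatorname{dist}(t,\partial A^*)$ on all of $\Omega$. Apply the measure bound with $\delta\downarrow\tau/c_1$. $\square$

### 2.3. The main estimate

Hypothesis (a) below follows from Assumptions 2.1 and 2.2, (b) follows from Lemma 2.1, and (c) follows from Assumption 2.3 with $u=u^*$ and $J=I^*$. The theorem therefore contains [6, Theorem 2.11].

**Theorem 2.2.** *Suppose that*

(a) *$\mathcal K$ is Fréchet differentiable at $u^*$, and $L$ extends to a bounded map from $L^p$ to $C$ for some $p\in[1,\infty)$;*

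(b) *$g>0$ almost everywhere;*

(c) *$I-\chi L\chi$ is injective on $X$.*

*Then there are $\sigma_0,K>0$ such that $\|u-u^*\|\le K\|\mathcal F(u)\|$ for all $u\in X$ with $\|u-u^*\|\le\sigma_0$.*

*Proof.* Otherwise there are $u_n=u^*+s_nh_n$ with $\|h_n\|=1$, $0<s_n\to0$, and $\|\mathcal F(u_n)\|=o(s_n)$. Since $\mathcal K(u_n)=v^*+s_nLh_n+o(s_n)$ and $\mathcal P$ is nonexpansive,

$$
h_n=\frac{\mathcal P(v^*+s_nLh_n)-\mathcal P(v^*)}{s_n}+o(1)\qquad\text{in }X. \tag{2.2}
$$

Pass to a subsequence that converges weak-$*$ to some $h\in X$, and hence weakly in $L^p$. For each $t$, the functional $w\mapsto(Lw)(t)$ is bounded on $L^p$, so $(Lh_n)(t)\to(Lh)(t)$.

Where $g(t)>0$, the quotient in (2.2) equals $\chi(t)(Lh_n)(t)$ for large $n$, by (2.1). Thus $h_n\to\chi Lh$ almost everywhere, and in $L^p$ by dominated convergence. It follows that $h=\chi Lh$. Then $h=\chi h$, so $h=\chi L\chi h$, and (c) gives $h=0$.

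We have shown that $\|h_n\|_p\to0$. Now (2.2) and (a) yield the contradiction

$$
1=\|h_n\|\le\|Lh_n\|+o(1)\le\|L\|_{\mathcal L(L^p,C)}\|h_n\|_p+o(1)\to0.\qquad\square
$$

## 3. The Algorithm

Assumptions 2.1–2.4 hold throughout this section. Integrating $\mathcal K'$ along a segment gives

$$
\|\mathcal K(u)-v^*\|\le M\|u-u^*\|_p\le\gamma\|u-u^*\|\quad(u\in\mathcal N),\qquad \gamma=M\mu(\Omega)^{1/p}. \tag{3.1}
$$

Fix $\bar p\in(0,1)$. For a current iterate $u_c\in C$, let $\delta_c=\|\mathcal F(u_c)\|$ and

$$
I_c=\{t\mid\mathcal K(u_c)(t)\in U(t)\},\qquad
A_c=\{t\in\Omega\setminus I_c\mid |\mathcal G(u_c)(t)|\ge\delta_c^{\bar p}\}.
$$

The iteration of [6] is

$$
\begin{aligned}
u^{1/3}&=\chi_{A_c}\mathcal P(\mathcal K(u_c))+(1-\chi_{A_c})u_c,\\
u^{2/3}&=u^{1/3}-H^{-1}\mathcal F(u^{1/3}),\qquad H=\mathcal G'_{I_c}(u^{1/3}),\\
u_+&=\mathcal P(\mathcal K(u^{2/3})).
\end{aligned} \tag{3.2}
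$$

We write $e_c$, $e^{2/3}$, $e_+$ for the differences between $u_c$, $u^{2/3}$, $u_+$ and $u^*$.

A rate of convergence requires a quantitative argument. As in [6] and [11], we discard a small set near the kinks of $\mathcal P$. One such set is enough, because off that set (3.2) is an ordinary Newton step. The proof does not use (1.2), on which the analysis in [6] depends.

**Theorem 3.1.** *Let Assumptions 2.1–2.4 hold and put $\theta=\min\{1,\bar pd/p\}$. There is $K_P$ such that, for all $u_c\in C$ sufficiently near $u^*$, the step (3.2) is well defined, $u_+\in C$, and*

$$
\|e^{2/3}\|_p\le K_P\|e_c\|^{1+\theta},\qquad \|e_+\|\le MK_P\|e_c\|^{1+\theta}.
$$

Since $\theta\ge\bar p/(pd)$, this contains [6, Theorem 3.5].

*Proof.* Let $\sigma=\|e_c\|$ be small, and put $\beta=1+\gamma$, $w=u^{1/3}-u^*$, and $\chi_c=\chi_{I_c}$. Constants in $O(\cdot)$ are independent of $u_c$. By (3.1), both $\delta_c$ and $\|w\|$ are at most $\beta\sigma$. Hence the functions

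$$
\mathcal K(u_c)-v^*,\qquad \mathcal K(u^{1/3})-v^*,\qquad \mathcal G(u_c)-\mathcal G(u^*)
$$

have norm at most $\beta^2\sigma$. Define

$$
S=\{g\le\delta_c^{\bar p}+\beta^2\sigma\}. \tag{3.3}
$$

Lemma 2.1 gives $\mu(S)=O(\sigma^{\bar pd})$.

If $t\in I^*\setminus S$, then $\mathcal K(u_c)(t)\in U(t)$, so $t\in I_c$. If $t\in A^*\setminus S$, then $\mathcal K(u_c)(t)\notin U(t)$ and $|\mathcal G(u_c)(t)|\ge g(t)-\beta^2\sigma>\delta_c^{\bar p}$. In that case $t\in A_c$, and $w(t)=0$ by (2.1). Applying (2.1) also to $\mathcal K(u^{1/3})$, we find that off $S$

$$
\chi_c=\chi,\qquad(1-\chi_c)w=0,\qquad
\mathcal P(\mathcal K(u^{1/3}))-u^*=\chi_c\big(\mathcal K(u^{1/3})-v^*\big). \tag{3.4}
$$

In particular $I_c\Delta I^*\subset S$, so Assumption 2.3 applies to $H$ for small $\sigma$. Write $H=I-\chi_cL_c\chi_c$, where $L_c=\mathcal K'(u^*+\chi_cw)$. Then

$$
r:=He^{2/3}=Hw-\mathcal F(u^{1/3})=\mathcal P(\mathcal K(u^{1/3}))-u^*-\chi_cL_c\chi_cw,
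$$

so $\|r\|=O(\sigma)$. Off $S$, (3.4) gives

$$
r=\chi_c\big[\mathcal K(u^{1/3})-v^*-L_cw\big]+\chi_cL_c(1-\chi_c)w.
$$

The bracket equals $\int_0^1(\mathcal K'(u^*+\lambda w)-L_c)w\,d\lambda$ and has norm at most $\gamma_1\|w\|^2$. The last term has norm at most $M\|w\|\mu(S)^{1/p}$, because $(1-\chi_c)w$ vanishes off $S$. Adding the contributions of $S$ and its complement, we get

$$
\|r\|_p=O\big(\sigma^2+\sigma\mu(S)^{1/p}\big)=O(\sigma^{1+\theta}).
$$

The first assertion follows from $\|e^{2/3}\|_p\le M_2\|r\|_p$. Also $\|e^{2/3}\|\le M_2\|r\|=O(\sigma)$, so $u^{2/3}\in\mathcal N$, and (3.1) gives $\|e_+\|\le M\|e^{2/3}\|_p$. Finally, $u_+\in C$ because $\mathcal K$ takes values in $C$. $\square$

The results on constraint identification and inexact steps are now corollaries. The first contains [6, Theorem 3.3], where the exponent is $\bar p/d$.

**Corollary 3.2.** *Let Assumptions 2.1–2.4 hold. For $u_c\in C$ sufficiently near $u^*$, we have $A_c\subset A^*$ and $\mu(A^*\setminus A_c)=O(\delta_c^{\bar pd})$.*

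*Proof.* Theorem 2.2 gives $\sigma\le K\delta_c$. We saw above that $A^*\setminus A_c\subset S$, so the measure bound follows from (3.3) and Lemma 2.1.

If $\delta_c=0$, then $u_c=u^*$ and $I^*\subset I_c$. If $\delta_c>0$ is small, then on $I^*$, where $\mathcal G(u^*)=0$, we have $|\mathcal G(u_c)|\le\beta K\delta_c<\delta_c^{\bar p}$. In both cases $A_c\cap I^*=\emptyset$. $\square$

**Corollary 3.3.** *In the setting of Theorem 3.1, replace the second line of (3.2) by $u^{2/3}=u^{1/3}+\tilde s$. Suppose that $u^{2/3}\in\mathcal N$ and that one of*

$$
\|\tilde s+H^{-1}\mathcal F(u^{1/3})\|_p,\qquad \|H\tilde s+\mathcal F(u^{1/3})\|_p
$$

*is at most $\rho_c\|\mathcal F(u^{1/3})\|$. Then*

$$
\|e_+\|\le MK_P\|e_c\|^{1+\theta}+M\beta^2\max\{1,M_2\}\,\rho_c\|e_c\|,\qquad\beta=1+\gamma.
$$

*Proof.* We have $\|\mathcal F(u^{1/3})\|\le\beta\|w\|\le\beta^2\sigma$. In either case, $u^{2/3}$ therefore lies within $\beta^2\max\{1,M_2\}\rho_c\sigma$ of its exact value in $L^p$. Apply Theorem 3.1 and (3.1). $\square$

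The two cases correspond to [6, Theorems 3.6 and 3.7]. The condition $u^{2/3}\in\mathcal N$ is not stated there, but those proofs use it when they apply Assumption 2.2. It holds automatically near $u^*$ if $\|\tilde s\|=O(\|\mathcal F(u^{1/3})\|)$.

If Assumption 2.4 is replaced by $\mu\{g\le\tau\}=O(\tau^\kappa)$ for some $\kappa>0$, the proofs in this section hold with $\kappa$ in place of $d$. This is useful for $d\ge2$, where the natural exponent for a smooth boundary $\partial A^*$ is $\kappa=1$.

## 4. A Converse and an Example

The proof of Theorem 2.2 also shows exactly when (1.2) holds, even if $g$ vanishes on a set of positive measure. For $s>0$ let

$$
Q_s(z)=\frac{\mathcal P(v^*+sz)-\mathcal P(v^*)}{s},\qquad Q(z)(t)=\lim_{s\downarrow0}Q_s(z)(t).
$$

The limit exists because the scalar projection is piecewise linear.

**Theorem 4.1.** *Suppose that hypothesis (a) of Theorem 2.2 holds. Then the conclusion of that theorem holds if and only if $h=0$ is the only solution in $X$ of $h=Q(Lh)$.*

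*Proof.* For sufficiency, construct $h_n$ and $h$ as in the proof of Theorem 2.2. Since

$$
|Q_{s_n}(Lh_n)-Q_{s_n}(Lh)|\le|Lh_n-Lh|\to0
$$

at every point, (2.2) gives $h_n\to Q(Lh)$ almost everywhere and in $L^p$. So $h=Q(Lh)$, hence $h=0$, and the same contradiction follows.

For necessity, let $h=Q(Lh)$, and put $h_s=Q_s(Lh)$ and $u_s=u^*+sh_s=\mathcal P(v^*+sLh)$. The $h_s$ are uniformly bounded and converge to $h$ almost everywhere, hence in $L^p$. By (a),

$$
\mathcal K(u_s)=v^*+sLh_s+o(s)=v^*+sLh+o(s),
$$

and so $\|\mathcal F(u_s)\|=o(s)$. Now (1.2) gives $\|h_s\|\to0$, and therefore $h=0$. $\square$

As an example, take $\Omega=(0,1)$, $U(t)=[0,1]$, and $\mathcal K(u)=a\int_0^1u\,dt$ with $a>0$. At the solution $u^*=0$ we have $g=0$, $\chi=0$, and $Q(z)=\max\{z,0\}$. The solutions of $h=Q(Lh)$ are the constants $h\ge0$ with $h=ah$. Hence (1.2) holds precisely when $a\ne1$.

The case $a=1$ shows that hypothesis (b) cannot simply be deleted from Theorem 2.2. For $a=2$ the estimate holds although $I-\frac12L$, one of the generalized derivatives of $\mathcal F$ at $u^*$, is singular.

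## REFERENCES

[1] D. P. Bertsekas, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim., 20 (1982), pp. 221–246.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] R. Cibulka, A. L. Dontchev, and A. Y. Kruger, *Strong metric subregularity of mappings in variational analysis and optimization*, J. Math. Anal. Appl., 457 (2018), pp. 1247–1282; arXiv:1701.02078.

[4] R. Griesse, T. Grund, and D. Wachsmuth, *Update strategies for perturbed nonsmooth equations*, Optim. Methods Softw., 23 (2008), pp. 321–343.

[5] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[6] C. T. Kelley and E. W. Sachs, *Multilevel algorithms for constrained compact fixed point problems*, SIAM J. Sci. Comput., 15 (1994), pp. 645–667. Numbering follows the version dated December 7, 1994.

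[7] A. B. Levy, *Implicit multifunction theorems for the sensitivity analysis of variational conditions*, Math. Programming, 74 (1996), pp. 333–350.

[8] K. Malanowski, *Bouligand differentiability of solutions to parametric optimal control problems*, Numer. Funct. Anal. Optim., 22 (2001), pp. 973–990.

[9] R. T. Rockafellar, *Proto-differentiability of set-valued mappings and its applications in optimization*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 6 (1989), suppl., pp. 449–482.

[10] A. Schiela, *A simplified approach to semismooth Newton methods in function space*, SIAM J. Optim., 19 (2008), pp. 1417–1432.

[11] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2003), pp. 805–841.
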